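# A note on the minimax estimation of a multivariate density with a known copula density

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a density on $[0,1]^d$ whose copula density $c$ is known and whose marginal densities are bounded and belong to Besov balls $B^s_{p,r}$ with $s>(1/p-1/2)_+$. If $c$ is bounded and $\theta$-Hölder, even only in the $\mathbb L^2$ sense, an adaptive estimator of a theoretical nature has MISE at most of order $n^{-2\sigma/(2\sigma+1)}$, where $\sigma=\min(s,\theta(s+1))$. This rate is optimal over the $\theta$-Hölder class. When the marginal densities are also bounded away from zero, we determine the minimax squared Hellinger risk for *every* copula density, up to a factor $\log n$. The same holds for the MISE if $c$ is bounded and its nonzero values are bounded away from zero.

**Keywords** Density estimation · Copula density · Minimax risk · Besov balls · Model selection.

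**Mathematics Subject Classification** 62G07, 62G20, 62H05.

## 1 Motivations

We observe $n\ge2$ independent random vectors with a common density $h$ on $[0,1]^d$, $d\ge2$. Following Sklar (1959), we write

$$h(x)=c\big(F_1(x_1),\dots,F_d(x_d)\big)\prod_{i=1}^d f_i(x_i),\tag{1}$$

where $f_i$ and $F_i$ are the marginal densities and distribution functions. The copula density $c$ is known, and we want to estimate $h$. Throughout, $\varphi_n(s)=n^{-2s/(2s+1)}$.

Plug-in estimators based on (1) can attain univariate rates when $c$ is regular; see Liebscher (2005) and, for simplified vine copulas, Nagler and Czado (2016). Bulla *et al.* (2015) asked how the rate depends on $c$. They considered $d=2$, a $\theta$-Hölder function $c$, and bounded marginal densities in Besov balls $B^s_{p,r}$. Their Theorem 3 bounds the mean integrated squared error (MISE) of a wavelet plug-in estimator by

$$C\max\big(\varphi_n(s),\,n^{-\theta}\big).\tag{2}$$

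For $p<2$, it requires $s>1/p$ and has an additional logarithmic factor. The term $n^{-\theta}$ comes from the empirical distribution functions.

Better exponents are suggested by the theory of composite functions (Juditsky *et al.* (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020)), which Bos and Schmidt-Hieber (2024) applied to unknown copulas. The closest result is Corollary 1 of Baraud and Birgé (2014), in the numbering of the arXiv version. It is not stated for copulas. However, viewing $h$ as a Hölder function of $(f_i,F_i)_{i\le d}$, one can deduce from it the rate $\varphi_n(\min(s,\theta(s+1)))$ up to logarithmic factors. That argument needs a continuous $c$ and uses only its global modulus of continuity. It gives no lower bound for a known copula. Such a bound is not automatic, since a rough known copula can make the marginals easier to estimate (Einmahl and van den Akker (2011)).

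This paper answers the question of Bulla *et al.* (2015) in two steps.

- Under their assumptions, we obtain the rate $\varphi_n(\min(s,\theta(s+1)))$ adaptively, with no logarithm and in any dimension, and we prove that it is optimal over the Hölder class. The upper bound only needs $c$ to be bounded and $\theta$-smooth in $\mathbb L^2$, so $c$ may be discontinuous.
- For marginal densities that are also bounded away from zero, we give upper and lower bounds on the minimax Hellinger risk of *each* copula density, with no assumption on it. They differ by at most a factor of order $\log n$. We obtain exact rates for all cyclic, Gaussian and checkerboard copulas. In particular, global smoothness does not determine the rate.

To our knowledge, no copula-by-copula result of this kind was available. Our estimator selects among infinitely many candidates, and we make no claim of computational efficiency.

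Section 2 gives the assumptions and the measures of roughness of $c$. Section 3 presents the estimator and the main theorems. Examples are treated in Section 4, and all proofs are in Section 5.

## 2 The model and the roughness of the copula

### 2.1 Assumptions on the model

Let $\omega_\nu(v,t)_p$ be the usual modulus of smoothness of order $\nu$ in $\mathbb L^p([0,1])$. For $s>0$, $p,r\in[1,\infty]$ and $\nu=\lfloor s\rfloor+1$, the Besov ball $B^s_{p,r}(M)$ is defined by

$$\|v\|_p+\big\|\big(2^{ls}\omega_\nu(v,2^{-l})_p\big)_{l\ge0}\big\|_{\ell_r}\le M .$$

Up to a change of radius, this agrees with the definition through sufficiently regular wavelets. We fix $M,B,\Lambda>1$ and $b\in(0,1)$, and use the following assumptions.

**(A1)** For each $i$, $f_i\le B$ and $f_i\in B^{s_i}_{p_i,r_i}(M)$, with $s_i>(1/p_i-1/2)_+$.

**(A2)** For each $i$, $f_i\ge b$.

**(A3)** $c\le\Lambda$.

**(A4)** $c$ takes its values in $\{0\}\cup[1/\Lambda,\Lambda]$.

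We set $s_*=\min_i s_i$. The risk of a nonnegative estimator $\tilde h$ is $\mathbb E\|\tilde h^a-h^a\|_2^2$, in one of two settings.

- **MISE setting:** $a=1$, under (A1) and (A3). Both $c$ and the $f_i$ may vanish.
- **Hellinger setting:** $a=1/2$, under (A1) and (A2). The copula density is arbitrary.

The Hölder condition of Bulla *et al.* (2015) is

$$|c(u)-c(v)|\le L\sum_{i=1}^d|u_i-v_i|^\theta,\qquad\theta\in(0,1].\tag{3}$$

It implies (A3) with $\Lambda=1+dL$.

### 2.2 Local moduli

Let $\mathbb H=\mathbb L^2([0,1]^{d-1})$, with norm $\|\cdot\|$. Let $\gamma_i(u)\in\mathbb H$ be the function obtained from $c^a$ by fixing its $i$-th argument at $u$. When $a=1/2$, we have $\|\gamma_i(u)\|=1$ almost everywhere. For an interval $J$ and $t\ge0$, set

$$e_i(J,t)=\sup_{|\tau|\le t}\int_J\|\gamma_i(u+\tau)-\gamma_i(u)\|^2\,\mathbf 1_{\{u,\,u+\tau\in[0,1]\}}\,du,\qquad w_i(t)=e_i([0,1],t)^{1/2}.$$

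For $a=1$, condition (3) gives $w_i(t)\le Lt^\theta$.

Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ dyadic intervals. A family $(t_I)_{I\in\mathcal D_j}$ is *$i$-admissible* if

$$0\le t_I\le2^{-j}\quad\text{and}\quad\|(t_I)\|_{\ell_{p_i}}\le2^{-j(s_i+1-1/p_i)}.$$

Using the moduli $e_i$ computed with $a=1/2$, we define

$$\Psi_{n,j}=\sum_{i=1}^d\ \sup_{(t_I)\ i\text{-admissible}}\ \sum_{I\in\mathcal D_j}\min\Big(e_i(I,t_I),\frac1n\Big).\tag{4}$$

Here $t_I$ is a displacement of $F_i$ on $I$ allowed by the Besov ball. Ignoring it costs $e_i(I,t_I)$, while estimating it costs $1/n$. Thus (4) is an analogue of the ideal risk of Donoho and Johnstone (1994). The link between such moduli and the accuracy of a single shift parameter is classical; see, e.g., Arias-Castro and Zheng (2020).

## 3 Adaptive estimation

### 3.1 Piecewise polynomial codes

We encode functions on dyadic trees, in the spirit of Birman and Solomjak (1967) and Cohen *et al.* (2001). A *tree* $\mathcal T$ is the set of intervals produced from $[0,1]$ by finitely many halvings, $[0,1]$ included. Its leaves partition $[0,1]$. The parent of $I$ is denoted by $I^-$.

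Let $q\in\{2,\infty\}$ and let $R\ge1$ be an integer. For each dyadic $I$ and each $\delta\in2^{\mathbb Z}$, fix a maximal $\delta$-separated set $\mathcal N(I,\delta)$ in the space of polynomials of degree less than $R$, with the norm of $\mathbb L^q(I)$. A *$q$-code* consists of $R$, a tree $\mathcal T$, and labels $\delta_I\in2^{\mathbb Z}$ and $P_I\in\mathcal N(I,\delta_I)$ for $I\in\mathcal T$, such that:

- $\delta_{[0,1]}=2^l$ for some integer $l\ge0$, and $\|P_{[0,1]}\|_q\le3\cdot2^l$;
- for $I\neq[0,1]$, we have $2^{-R-1}\delta_{I^-}\le\delta_I\le\delta_{I^-}$ and $\|P_I-P_{I^-}\|_{\mathbb L^q(I)}\le4\delta_{I^-}$.

The function *represented* by the code equals $P_I$, clipped to $[0,2^l]$, on each leaf $I$.

By comparing volumes, a ball of radius $\rho\delta$ contains at most $(2\rho+1)^R$ points of $\mathcal N(I,\delta)$. So, given its parent, a node offers at most $A_R=2(R+2)(2^{R+4}+1)^R$ choices, including whether it is a leaf. We give the code the weight

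$$\Delta=R+l+1+|\mathcal T|(1+\log A_R).$$

Summing over $R$, $l$ and $|\mathcal T|$ shows that $\sum e^{-\Delta}\le(e-1)^{-3}$.

### 3.2 Selection among candidates

We use the following result of Birgé (2006, 2014). It is the form stated in Section 2 of Baraud and Birgé (2014), applied to models of dimension at most one.

**Theorem A** *Let $(H_\mu)$ be a countable family in $\mathbb L^2([0,1]^d)$, with weights satisfying $\sum_\mu e^{-\Delta_\mu}\le1$, and let $a\in\{1/2,1\}$. There is an estimator $\hat H$, depending only on these objects and the sample, such that*

$$\mathbb E\|\hat H-h^a\|_2^2\le C\inf_\mu\Big\{\|H_\mu-h^a\|_2^2+\frac{1+\Delta_\mu}n\Big\}.$$

*For $a=1/2$, this holds for every $h$ and $C$ is universal. For $a=1$, it holds for every bounded $h$ and $C$ depends only on an upper bound for $\|h\|_\infty$.*

### 3.3 Main estimator

An index $\mu$ specifies three objects for each coordinate $i$:

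- a $2$-code, representing a function $\tilde f_i$;
- an $\infty$-code with $l=0$, representing a function $\tilde F_i$;
- one of two radius functions $\delta_i(x)$ attached to this $\infty$-code. The *local* radius is $\delta_I$ on each leaf $I$. The *constant* radius is the largest $\delta_I$ over the leaves.

Define the windows

$$W_i(x)=[0,1]\cap\big[\tilde F_i(x)-2\delta_i(x),\,\tilde F_i(x)+2\delta_i(x)\big].$$

Their length is at least $\delta_i(x)$. The candidate indexed by $\mu$ is the bounded function

$$H_\mu(x)=\prod_{i=1}^d\frac{\tilde f_i(x_i)^a}{|W_i(x_i)|}\ \int_{W_1(x_1)\times\dots\times W_d(x_d)}c(u)^a\,du.\tag{5}$$

Its weight $\Delta_\mu$ is the sum of the weights of its $2d$ codes, so $\sum_\mu e^{-\Delta_\mu}\le(2(e-1)^{-6})^d\le1$. With $\hat H$ given by Theorem A, we set

$$\hat h=\max(\hat H,0)^{1/a}.\tag{6}$$

This estimator depends on $c$ and $a$, but on none of the parameters in (A1)–(A4).

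*Remark 1* The function $\tilde F_i$ need not be a primitive of $\tilde f_i$, so it can have its own resolution. Averaging over the windows is what allows $c$ to be discontinuous.

### 3.4 Rate of convergence

**Theorem 1** *In the MISE setting and in the Hellinger setting, the estimator (6) satisfies*

$$\mathbb E\|\hat h^a-h^a\|_2^2\le C\sum_{i=1}^d\Big(\varphi_n(s_i)+\inf_{m\ge1}\Big\{\frac mn+w_i\big(m^{-s_i-1}\big)^2\Big\}\Big).$$

*The constant $C$ depends only on $d$, $M$, $B$, $(s_i,p_i)_i$, and on $\Lambda$ (if $a=1$) or $b$ (if $a=1/2$). In particular, if $w_i(t)\le Lt^{\theta_i}$ for all $i$ and $t$, with $\theta_i\in(0,1]$, then*

$$\mathbb E\|\hat h^a-h^a\|_2^2\le C'\varphi_n(\sigma),\qquad\sigma=\min_i\min\big(s_i,\theta_i(s_i+1)\big),$$

*where $C'$ also depends on $L$.*

Under (3), this bound is never of larger order than (2) with $s=s_*$. It is smaller by a power of $n$ whenever $\theta<2s_*/(2s_*+1)$. For instance, with $s_*=2$ and $\theta=1/2$, the rate $n^{-1/2}$ becomes $n^{-3/4}$. The exponent does not depend on $d$.

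### 3.5 The minimax risk of a given copula

Let $\mathcal R_n(c)$ be the minimax Hellinger risk

$$\mathcal R_n(c)=\inf_{\tilde h}\ \sup\ \mathbb E\big\|\tilde h^{1/2}-h^{1/2}\big\|_2^2,$$

where the supremum is over the densities (1) satisfying (A1) and (A2). Put $j_n=\lceil\log_2n\rceil$.

**Theorem 2** *There is a constant $C$, depending only on $d$, $M$, $B$, $b$ and $(s_i,p_i)_i$, such that for every copula density $c$ and every $n\ge2$,*

$$\frac1C\Big(\varphi_n(s_*)+\sup_{j\ge0}\Psi_{n,j}\Big)\le\mathcal R_n(c)\le C\Big(\varphi_n(s_*)+\sum_{j=0}^{j_n}\Psi_{n,j}\Big).$$

*The upper bound is attained by (6) with $a=1/2$. Under (A4), the minimax MISE over the same class is equivalent to $\mathcal R_n(c)$, with constants depending also on $\Lambda$.*

The two bounds differ by a factor of order at most $\log n$, so they determine the polynomial order of $\mathcal R_n(c)$ for every $c$. For example, $\mathcal R_n(c)=\varphi_n(s_*)n^{o(1)}$ if and only if $\sup_j\Psi_{n,j}\le\varphi_n(s_*)n^{o(1)}$.

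## 4 Some examples

A *cyclic* copula density has the form $c(u)=\chi(u_1+\dots+u_d)$, where $\chi\ge0$ is $1$-periodic and $\int_0^1\chi=1$. For all such copulas, Theorem 1 is exact in the Hellinger setting.

**Theorem 3** *Let $c$ be cyclic and let $w(t)=\sup_{|\tau|\le t}\|\sqrt\chi(\cdot+\tau)-\sqrt\chi\|_{\mathbb L^2([0,1])}$. Then, with constants independent of $\chi$,*

$$\mathcal R_n(c)\asymp\varphi_n(s_*)+\inf_{m\ge1}\Big\{\frac mn+w\big(m^{-s_*-1}\big)^2\Big\}.$$

This settles the problem under the assumptions of Bulla *et al.* (2015).

**Corollary 1** *Let $\theta\in(0,1]$, $L>0$ and $\sigma=\min(s_*,\theta(s_*+1))$. For every $c$ satisfying (3), the minimax MISE under (A1) is at most $C\varphi_n(\sigma)$. There is a copula density satisfying (3), independent of $n$, for which it is at least $\varphi_n(\sigma)/C$.*

Hence the univariate rate holds for all $\theta$-Hölder copula densities if and only if $\theta\ge s_*/(s_*+1)$. The bound (2) requires $\theta\ge2s_*/(2s_*+1)$.

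Singularities confined to finitely many values of each coordinate can be harmless.

**Proposition 1** *Take $a=1/2$. Suppose that there are $L>0$ and a finite set $S\subset[0,1]$, containing $0$ and $1$, such that*

$$\|\gamma_i(u)-\gamma_i(v)\|\le L\Big|\log\frac u{1-u}-\log\frac v{1-v}\Big|$$

*for all $i$ and all $u,v$ in the same component of $[0,1]\setminus S$. Then $\mathcal R_n(c)\asymp\varphi_n(s_*)$. This applies to nondegenerate Gaussian copulas and to checkerboard copulas, whose densities are constant on the cells of a finite grid.*

Gaussian copula densities other than the independence one are unbounded, so they are outside the scope of (3).

For comparison, take the cyclic band copula in which $\chi$ equals $1/(2\varepsilon)$ within distance $\varepsilon<1/2$ of the integers and vanishes elsewhere. Here $w(t)\asymp t^{1/2}$ for $t\le1$, which is also the order of $\max_iw_i(t)$ for a nonconstant checkerboard copula. Both copulas satisfy (A4). Yet for $s_*>1$, under (A1) and (A2), the minimax rate in either loss is $n^{-(s_*+1)/(s_*+2)}$ for the band and $n^{-2s_*/(2s_*+1)}$ for the checkerboard.

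Finally, in bounds that are uniform in $c$, the sum in Theorem 2 cannot be replaced by the supremum.

**Proposition 2** *There are copula densities $c_n$ with values in $[1/2,3/2]$ such that, for all large $n$,*

$$\mathcal R_n(c_n)\ge\frac{\log n}C\Big(\varphi_n(s_*)+\sup_{j\ge0}\Psi_{n,j}\Big),$$

*where $\Psi_{n,j}$ is computed with $c_n$.*

## 5 Proofs

The constant $C$ may change from line to line. We omit the index $i$ when a single coordinate is involved. We write $J^\varepsilon$ for the closed $\varepsilon$-neighbourhood of $J$. The closed intervals with the same centre as $I$ and three or five times its length are denoted by $3I$ and $5I$.

**Lemma 1** *For every integer $K\ge1$, $e(J,Kt)\le K^2e(J^{Kt},t)$. In particular, $w(Kt)\le Kw(t)$.*

**Proof.** If $|\tau|\le t$ and $u,u+K\tau\in[0,1]$, then all the points $u+k\tau$, $0\le k\le K$, lie in $[0,1]$, and

$$\|\gamma(u+K\tau)-\gamma(u)\|^2\le K\sum_{k=0}^{K-1}\|\gamma(u+(k+1)\tau)-\gamma(u+k\tau)\|^2.$$

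Integrate over $u\in J$ and translate the variable in each term. □

**Lemma 2** *Let $q\in\{2,\infty\}$, $1\le p\le q$ and $\beta=\alpha-1/p+1/q>0$. Let $v\in B^\alpha_{p,\infty}(M)$ with $0\le v\le B$. Put $R=\lfloor\alpha\rfloor+1$, and let $l\ge0$ be the least integer with $2^l\ge\|v\|_\infty$. There are labels $(\delta_I,P_I)$, defined for all dyadic $I$, whose restriction to any tree is a $q$-code with these $R$ and $l$. They have the following properties.*

1. *$\|v-P_I\|_{\mathbb L^q(I)}\le2\delta_I$.*
2. *$\|(\delta_I)_{I\in\mathcal D_j}\|_{\ell_p}\le C2^{-j\beta}$.*
3. *For every real $m\ge1$, there is a tree with at most $Cm$ nodes whose leaves satisfy $\delta_I\le m^{-\alpha-1/q}$.*
4. *If $q=\infty$, $l=0$ and $v$ is $B$-Lipschitz, then $\delta_I\le2B|I|$.*

**Proof.** Let $E_I$ be the distance in $\mathbb L^q(I)$ from $v$ to the polynomials of degree less than $R$. By Whitney's theorem (DeVore and Lorentz (1993), Chapter 12), there are piecewise polynomials $S_k$ of degree less than $R$ on $\mathcal D_k$ such that

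$$\|v-S_k\|_p\le C\omega_R(v,2^{-k})_p\le C2^{-k\alpha}.$$

For $I\in\mathcal D_j$, telescoping and the equivalence of norms on polynomials give

$$E_I\le C\sum_{k\ge j}2^{k(1/p-1/q)}\|S_{k+1}-S_k\|_{\mathbb L^p(I)}.$$

Minkowski's inequality then yields $\|(E_I)_{I\in\mathcal D_j}\|_{\ell_p}\le C2^{-j\beta}$.

Set $\delta_{[0,1]}=2^l$. Recursively, let $\delta_I$ be the least power of two that is at least $\max(E_I,2^{-R-1}\delta_{I^-})$. Since $E_I\le E_{I^-}\le\delta_{I^-}$, we have $\delta_I\le\delta_{I^-}$. Choose $P_I\in\mathcal N(I,\delta_I)$ within $\delta_I$ of a best approximation of $v$. This gives property 1, and the remaining conditions on a code follow from the triangle inequality.

By construction, $\delta_I\le\max(2E_I,2^{-R-1}\delta_{I^-})$. The norm $N_j$ in property 2 therefore satisfies

$$N_j\le C2^{-j\beta}+2^{1/p-R-1}N_{j-1}.$$

Since $R+1-1/p>\beta$, property 2 follows. Property 4 follows by induction from the same inequality for $\delta_I$ and from $E_I\le B|I|$.

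For property 3, start from $[0,1]$ and halve $I$ whenever $\delta_I>m^{-\alpha-1/q}=m^{-\beta-1/p}$. If $p<\infty$, property 2 bounds the number of intervals halved at level $j$ by

$$\min\big(2^j,\ Cm(m2^{-j})^{\beta p}\big).$$

These numbers sum to at most $Cm$. If $p=\infty$, no interval is halved once $2^j>Cm$. □

We have $\omega_{\nu+1}(F_i,t)_p\le t\,\omega_\nu(f_i,t)_p$. So (A1) implies $F_i\in B^{s_i+1}_{p_i,\infty}(M+1)$, and Lemma 2 applies to $F_i$ with $q=\infty$ and $l=0$. We denote the resulting radii by $\delta_{i,I}$.

**Lemma 3** *In either setting, for any deterministic trees $\mathcal T_1,\dots,\mathcal T_d$ with sets of leaves $\mathcal L_1,\dots,\mathcal L_d$,*

$$\mathbb E\|\hat h^a-h^a\|_2^2\le C\sum_{i=1}^d\Big(\varphi_n(s_i)+\frac{|\mathcal T_i|}n+G_i\Big),$$

*where*

$$G_i=\min\Big\{\sum_{I\in\mathcal L_i}e_i\big(F_i(I),4\delta_{i,I}\big),\ \ w_i\Big(4\max_{I\in\mathcal L_i}\delta_{i,I}\Big)^2\Big\}.$$

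**Proof.** By Theorem A, it suffices to exhibit one suitable candidate.

*Choice of the codes.* Apply Lemma 2 to $f_i$ with $q=2$, $p=\min(p_i,2)$ and $m=n^{1/(2s_i+1)}$. We obtain a $2$-code of weight at most $Cn\varphi_n(s_i)$ such that

$$0\le\tilde f_i\le2B,\qquad\|\tilde f_i-f_i\|_2^2\le Cm\cdot m^{-2s_i-1}=C\varphi_n(s_i).$$

For $F_i$, take the code carried by $\mathcal T_i$, whose weight is at most $C|\mathcal T_i|$. Use the local radius if the first term in $G_i$ is the smaller one, and the constant radius otherwise. By property 1,

$$F_i(x)\in W_i(x)\subset[F_i(x)-4\delta_i(x),\,F_i(x)+4\delta_i(x)].\tag{7}$$

Let $H$ be the resulting candidate (5). Let $H^0$ be the same expression with $f_i$ in place of $\tilde f_i$.

*Bound for $H^0-h^a$.* Define operators on $\mathbb L^2([0,1])$ by

$$U_i\phi=f_i^a\cdot(\phi\circ F_i),\qquad V_i\phi(x)=\frac{f_i(x)^a}{|W_i(x)|}\int_{W_i(x)}\phi.$$

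A change of variables gives $\|U_i\phi\|_2^2\le B^{2a-1}\|\phi\|_2^2$. By (7), $|V_i\phi|\le U_i(\mathcal M\phi)$, where $\mathcal M$ is the uncentred Hardy–Littlewood maximal operator. Hence $V_i$ is also bounded, by a constant depending only on $B$.

Letting $U_i$ and $V_i$ act on the $i$-th variable, we have $h^a=U_1\cdots U_d\,c^a$ and $H^0=V_1\cdots V_d\,c^a$. Operators acting on different variables commute. Replacing them one at a time gives

$$\|H^0-h^a\|_2\le C\sum_{i=1}^d\|(V_i-U_i)c^a\|_2.$$

By Jensen's inequality, (7) and $|W_i(x)|\ge\delta_i(x)$, the quantity $\|(V_i-U_i)c^a\|_2^2$ is at most

$$B\int_0^1\frac{f_i(x)}{\delta_i(x)}\int_{|\tau|\le4\delta_i(x)}\|\gamma_i(F_i(x)+\tau)-\gamma_i(F_i(x))\|^2\,\mathbf 1_{\{F_i(x)+\tau\in[0,1]\}}\,d\tau\,dx.$$

Exchange the integrals and put $u=F_i(x)$. We do this on each leaf for the local radius, and on $[0,1]$ for the constant radius. The result is at most $8BG_i$.

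*Bound for $H-H^0$.* If $a=1$, then (A3) gives

$$|H-H^0|(x)\le\Lambda(2B)^{d-1}\sum_i|\tilde f_i-f_i|(x_i).$$

If $a=1/2$, then $H=H^0\prod_i(\tilde f_i/f_i)^{1/2}$, and (A2) gives

$$|H-H^0|(x)\le CH^0(x)\sum_i|\tilde f_i-f_i|(x_i).$$

In this case, the integral of $(H^0)^2$ over all variables except $x_i$ is at most $C$. Indeed, the $V_k$, $k\ne i$, are bounded, $f_i\le B$, and an average of $\gamma_i$ has norm at most $1$.

In both cases, $\|H-H^0\|_2^2\le C\sum_i\varphi_n(s_i)$. □

**Proof of Theorem 1.** Fix $m_i\ge1$. Property 3 of Lemma 2, applied to $F_i$, gives a tree with at most $Cm_i$ nodes whose leaves satisfy $\delta_{i,I}\le m_i^{-s_i-1}$. By Lemma 1, $G_i\le16\,w_i(m_i^{-s_i-1})^2$. Lemma 3 now gives the first assertion. For the second, take $m_i=n^{1/(2\theta_i(s_i+1)+1)}$. □

**Proof of Theorem 2.** Here $a=1/2$.

*Step 1: upper bound.* Fix a coordinate and set $\epsilon_I=\min(e(F(I),4\delta_I),1/n)$. Build a tree by halving $I\in\mathcal D_j$ whenever $j<j_n$ and $e(F(I),4\delta_I)>1/n$.

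Each halved interval has $\epsilon_I=1/n$. Each leaf satisfies $e(F(I),4\delta_I)\le4B\epsilon_I$. This is clear for leaves of level less than $j_n$, and at level $j_n$ it follows from $e(F(I),4\delta_I)\le4|F(I)|\le4B/n$. Consequently,

$$\frac{|\mathcal T|}n+G\le\frac1n+C\sum_{j=0}^{j_n}\sum_{I\in\mathcal D_j}\epsilon_I.$$

By Lemma 3, it remains to prove that

$$\sum_{I\in\mathcal D_j}\epsilon_I\le C\Psi_{n,j}.\tag{8}$$

For $I,I'\in\mathcal D_j$, write $I\to I'$ if $I'$ meets the closed $8B2^{-j}$-neighbourhood of $F(I)$. The intervals $F(I)$ have disjoint interiors and lengths in $[b2^{-j},B2^{-j}]$. Hence each $I$ is related to at most $A$ intervals $I'$, and each $I'$ to at most $A$ intervals $I$, where $A$ depends only on $b$ and $B$.

For an integer $K$, put $t_{I'}=4K^{-1}\max_{I\to I'}\delta_I$. Properties 4 and 2 of Lemma 2 give

$$t_{I'}\le8BK^{-1}2^{-j},\qquad\|(t_{I'})\|_{\ell_p}\le CK^{-1}2^{-j(s+1-1/p)}.$$

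So $(t_{I'})$ is admissible once $K$ is a large enough constant. Since $4\delta_I\le8B2^{-j}$, Lemma 1 yields

$$e(F(I),4\delta_I)\le K^2\sum_{I':\,I\to I'}e(I',t_{I'}).$$

Taking the minimum with $1/n$ and summing over $I$ proves (8), with $C=K^2A$.

*Step 2: perturbations of one marginal.* Fix a coordinate, a level $j$ and an admissible family $(t_I)$. The other marginals are taken to be uniform.

Let $\psi$ be a $C^\infty$ function supported in $(-2,3)$ and equal to $1$ on $[-1,2]$. If $I\in\mathcal D_j$ has left endpoint $k2^{-j}$, put $\psi_I(x)=\psi(2^jx-k)$. Call $I$ *interior* if $5I\subset[0,1]$. At most four intervals are not interior. Let $\mathcal G$ be the set of interior intervals whose index $k$ lies in a given residue class modulo $5$. The intervals $5I$, $I\in\mathcal G$, have disjoint interiors.

For an integer $K$ and numbers $|z_I|\le t_I/K$, define

$$F_z(x)=x+\sum_{I\in\mathcal G}z_I\psi_I(x),\qquad f_z=F_z'.\tag{9}$$

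Admissibility gives, with $\nu=\lfloor s\rfloor+1$,

$$\|f_z-1\|_\infty\le\frac CK,\qquad\|f_z-1\|_p\le\frac CK2^{-js},\qquad\|f_z^{(\nu)}\|_p\le\frac CK2^{j(\nu-s)}.$$

Therefore $\omega_\nu(f_z,2^{-l})_p\le CK^{-1}2^{-js}\min(1,2^{(j-l)\nu})$, and so $\sum_l2^{ls}\omega_\nu(f_z,2^{-l})_p\le C/K$. We fix $K$ so large that $f_z$ satisfies (A1) and (A2), and $\|f_z-1\|_\infty\le1$.

Let $h_z$ be the corresponding density (1). On the strip where the chosen coordinate lies in $5I$, it depends on $z$ only through $z_I$. For $|y|\le t_I/K$, set

$$D_I(y)=\int_{5I}\Big\|\sqrt{1+y\psi_I'(x)}\ \gamma\big(x+y\psi_I(x)\big)-\gamma(x)\Big\|^2dx.$$

The maps $\phi\mapsto\sqrt{1+y\psi_I'}\,\phi(\cdot+y\psi_I)$ are isometries of $\mathbb L^2(5I;\mathbb H)$. Their value depends continuously on $y$ when $\phi$ is continuous, hence for all $\phi$ by density. Thus $D_I$ is continuous, and $D_I(0)=0$.

Since $\psi_I=1$ on $3I$, Lemma 1 gives

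$$\max_yD_I(y)\ge e(3I,t_I/K)\ge K^{-2}e(I,t_I).$$

Since $\|\gamma\|=1$, we also have

$$D_I(y)\ge\int\big(\sqrt{1+y\psi_I'}-1\big)^2\ge\frac{2^jy^2\|\psi'\|_2^2}9.$$

By the intermediate value theorem, there are a constant $\kappa\in(0,1]$ and numbers $|y_I|\le t_I/K$ such that

$$D_I(y_I)=d_I:=\kappa\min\big(e(I,t_I)+2^jt_I^2,\ 1/n\big).$$

*Step 3: lower bound.* We apply Assouad's argument (see Tsybakov (2009)) to the densities $h_z$ with $z_I\in\{0,y_I\}$.

Two such densities differing only at $I$ have Hellinger affinity $1-d_I/2\ge1-1/(2n)$. Their $n$-fold products thus have affinity at least $1/2$. By Le Cam's inequality, the integral of the minimum of the two product densities is at least $1/8$. For any value of an estimator, its two losses on the strip of $I$ add up to at least $d_I/2$. The two risks on that strip therefore add up to at least $d_I/16$.

Averaging over $z$ and summing over the strips gives $\mathcal R_n(c)\ge\sum_{I\in\mathcal G}d_I/32$. With the best of the five residue classes, we obtain

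$$\mathcal R_n(c)\ge\frac\kappa{160}\sum_{I\text{ interior}}\min\big(e(I,t_I)+2^jt_I^2,\ 1/n\big).\tag{10}$$

First take a coordinate with $s=s_*$, the least $j$ with $2^j\ge8n^{1/(2s+1)}$, and $t_I=2^{-j(s+1)}$. Then (10) gives $\mathcal R_n(c)\ge\varphi_n(s_*)/C\ge1/(Cn)$. Next, taking suprema in (10) and summing over the coordinates gives $\Psi_{n,j}\le C\mathcal R_n(c)+4d/n$ for every $j$. These two inequalities prove the lower bound.

*Step 4: the MISE.* Under (A4), $h$ takes its values in $Y=\{0\}\cup[b^d/\Lambda,\Lambda B^d]$. Replacing an estimator pointwise by a nearest point of $Y$, for either loss, multiplies that loss by at most $4$. On $Y$, the distances $|y-y'|$ and $|\sqrt y-\sqrt{y'}|$ are equivalent. Hence the two minimax risks are equivalent. □

**Proof of Theorem 3.** For a cyclic copula and every $u$,

$$\|\gamma_i(u+\tau)-\gamma_i(u)\|=\|\sqrt\chi(\cdot+\tau)-\sqrt\chi\|_{\mathbb L^2([0,1])}.$$

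Thus $w_i\le w$, and Theorem 1 gives the upper bound.

For the lower bound, take a coordinate with $s=s_*$ and $t_I=2^{-j(s+1)}$. Except for the first and last intervals of $\mathcal D_j$, we have $e(I,t_I)=2^{-j}w(t_I)^2$. Hence

$$\Psi_{n,j}\ge\tfrac12\min\big(w(2^{-j(s+1)})^2,\ 2^j/n\big),\qquad j\ge2.$$

Let $j^*$ be the least $j\ge2$ with $w(2^{-j(s+1)})^2\le2^j/n$. The infimum in the theorem is at most $2^{j^*+1}/n$. If $j^*=2$, this is at most $8\varphi_n(s_*)$. Otherwise it is at most $8\Psi_{n,j^*-1}$. We conclude by Theorem 2. □

**Proof of Corollary 1.** The upper bound follows from Theorem 1. For the lower bound we may impose (A2) with $b=1/2$. If $\theta=1$, then $\sigma=s_*$, and we apply Theorem 2 with $c=1$.

If $\theta<1$, take the cyclic copula associated with the Weierstrass function

$$\chi(x)=1+\varepsilon\sum_{l\ge0}2^{-l\theta}\cos(2\pi2^lx).$$

For small $\varepsilon>0$, it satisfies (3) and takes its values in $[1/2,3/2]$. By Parseval's identity,

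$$\|\chi(\cdot+\tau)-\chi\|_2^2=2\varepsilon^2\sum_{l\ge0}2^{-2l\theta}\sin^2(\pi2^l\tau).$$

At $\tau=2^{-l-1}$, this is at least $2\varepsilon^22^{-2l\theta}$. Therefore $w(t)\ge t^\theta/C$ for $t\le1$, and Theorem 3 gives $\mathcal R_n(c)\ge\varphi_n(\sigma)/C$. Since (A4) holds, the same bound holds for the MISE. □

**Proof of Proposition 1.** The lower bound is contained in Theorem 2. For the upper bound, fix a coordinate and an admissible family at level $j$.

At most $6|S|$ intervals $I$ are such that $5I$ meets $S$, and they contribute at most $C/n$ to (4). For any other $I$, the derivative of $\log(u/(1-u))$ is at most $2^{j+1}$ on $3I$, so $e(I,t_I)\le4L^22^jt_I^2$.

Put $\bar p=\min(p,2)$. Hölder's inequality gives $\|(t_I)\|_{\ell_{\bar p}}\le2^{-j(s+1-1/\bar p)}$. Using $\min(x,1/n)\le x^{\bar p/2}n^{\bar p/2-1}$, we see that these other intervals contribute at most

$$C\,\frac{2^j}n\min\Big(1,\ \big(n2^{-j(2s+1)}\big)^{\bar p/2}\Big).$$

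Since $\bar p(s+1/2)>1$, the sum of these terms over $j$ is at most $C\varphi_n(s)$. The remaining terms sum to at most $C(j_n+1)/n\le C\varphi_n(s)$. Theorem 2 gives the result.

For a checkerboard copula, $\gamma_i$ is constant between the grid points. For a Gaussian copula, let $\Phi$ be the standard normal distribution function. Given that the $i$-th coordinate equals $u$, the normal scores of the other coordinates are Gaussian, with a fixed covariance and a mean proportional to $\Phi^{-1}(u)$. Hence

$$\|\gamma_i(u)-\gamma_i(v)\|\le C|\Phi^{-1}(u)-\Phi^{-1}(v)|.$$

The assumption follows from $(\Phi^{-1})'(u)\le C/(u(1-u))$. □

**Proof of Proposition 2.** Assume that $s_1=s_*=s$, and fix $\alpha\in(1/(2s+1),1/(s+1))$. Choose $j$ with $2^j\le n^\alpha<2^{j+1}$. Let $\mathcal G$ be as in Step 2 of the proof of Theorem 2, so that $N=|\mathcal G|\asymp n^\alpha$. Let $x_I$ be the left endpoint of $I$, and let $\lambda=\varepsilon(\log n)/n$, with $\varepsilon>0$ to be chosen. Define

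$$\xi=\sum_{I\in\mathcal G}\big(\mathbf 1_{[x_I,x_I+\lambda)}-\mathbf 1_{[x_I+\lambda,x_I+2\lambda)}\big),\qquad c_n(u)=1+\tfrac12\,\xi(u_1)\operatorname{sign}(u_2-\tfrac12).$$

For large $n$, this is a copula density with values in $[1/2,3/2]$.

Each $\gamma_i$ is a step function with at most $3N$ jumps. At any level, $e_i(I,t_I)=0$ unless $3I$ contains a jump. Hence

$$\varphi_n(s)+\sup_{j'\ge0}\Psi_{n,j'}\le CN/n.\tag{11}$$

Now use (9) in the first coordinate, with $t_I=2^{-j(s+1)}$ and

$$z_I\in\{0,2\lambda,\dots,2(Q-1)\lambda\},\qquad Q=\big\lfloor2^{-j(s+1)}/(2K\lambda)\big\rfloor.$$

For large $n$, we have $Q\ge n^\eta\geq16$, where $\eta=(1-\alpha(s+1))/2$. If $z_I\ne z_I'$, then for $x_1\in[x_I-z_I,x_I-z_I+2\lambda)$ we have $|h_z-1|=1/2$ and $h_{z'}=1$ almost everywhere. Therefore

$$\big\|h_z^{1/2}-h_{z'}^{1/2}\big\|_2^2\ge\frac\lambda C\,\#\{I:z_I\ne z_I'\}.$$

A maximal set of vectors $z$ at mutual Hamming distance at least $N/2$ has cardinality at least $Q^N/(2^NQ^{N/2})\ge Q^{N/4}$. Its logarithm is thus at least $\eta N(\log n)/4$.

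The Kullback–Leibler divergence of $h_z$ from the uniform density is at most

$$\|h_z-1\|_2^2\le C(N\lambda+2^{-2js})\le2CN\lambda$$

for large $n$, because $\alpha>1/(2s+1)$. For the whole sample, it is at most $2C\varepsilon N\log n$. If $\varepsilon$ is a small enough constant, Fano's inequality shows that every rule for identifying $z$ in this set has maximal error probability at least $1/2$. Consequently $\mathcal R_n(c_n)\ge N\lambda/C$. Together with (11), this proves the proposition. □
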